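# When is a posterior distribution contiguous to a Gaussian one?

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Blackwell asked for necessary and sufficient conditions for the Bernstein–von Mises theorem. Le Cam (1986) answered in terms of the joint law of the data and the parameter, and of its shifts in the parameter. Small shifts must hardly change that law, bounded shifts must give contiguous laws, second differences of the log likelihood must be governed by a matrix $\Gamma_n$, and the parameter must be estimable. In his theorem the dimension is fixed, the prior is asymptotically flat, and the matrices $\Gamma_n$ are given in advance and of controlled size. He pointed out that the question has a meaning on any linear space.

In high dimension shifts lose their force. A product of logistic laws behaves well under shifts, yet is asymptotically singular to every Gaussian law. We replace the shifts by a motion that the posterior itself supplies. Three independent posterior draws lie on an ellipse centered at their mean. Slide them along it through a uniform random angle, and let $\Delta$ be the change in the sum of their log posterior densities. This involves no center, covariance or normalizing constant. For a Gaussian posterior, $\Delta=0$.

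Assume only that the posteriors have Lebesgue densities, on spaces whose dimensions may vary arbitrarily. We prove that they are

1. asymptotically singular to all Gaussian laws if and only if $\Delta\to-\infty$;
2. contiguous to some Gaussian laws if and only if the average of $e^{\Delta}$ over the angle stays away from zero;
3. mutually contiguous with some Gaussian laws if and only if $\Delta$ stays bounded;
4. approximable in total variation by Gaussian laws if and only if $\Delta\to0$.

All these statements are meant in probability. The main result, Theorem 1, is finer. It says that the average of $e^\Delta$ stays away from zero essentially when the three draws fall in a part of the posterior dominated by a single Gaussian law. Its constants do not depend on the dimension, but they are not explicit. As a consequence we characterize the probability measures on a separable Banach space that are absolutely continuous with respect to some Gaussian measure.

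Contiguity is what one may hope to keep when approximation in norm fails. It covers the truncated Gaussian laws of Le Cam's first theorem. It means that events negligible for the Gaussian law are negligible for the posterior, and that Gaussian proposals yield posterior samples of any prescribed accuracy in a bounded number of trials. A dominating Gaussian measure is also the starting assumption of sampling methods on function spaces (Cotter, Roberts, Stuart and White, 2013).

Necessary and sufficient conditions for convergence of posteriors in fixed dimension, under regularity assumptions, were given by Ghosal, Ghosh and Samanta (1995). In growing dimension there are sharp results on the Laplace approximation for smooth likelihoods; see Katsevich (2023). The invariance used here goes back to Kac (1939) and Bernstein (1941). Its stability in fixed dimension is treated by Mahvari and Kramer (2023).

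The closest work is in quantum information. Girardi et al. (2025) tested Gaussianity of a wave function by rotating two or three copies of it, and conjectured stability free of dimension. Tests of this kind with guarantees free of dimension were obtained by Briët et al. (2026), Iyer et al. (2026) and Yaghubi Rad et al. (2026). Statement 4 is in substance the classical case of that work, and we do not claim it as new. Stability theorems start from laws that are nearly invariant. Statements 1 to 3 and Theorem 1 concern laws that may be very far from invariant. Girardi et al. list the corresponding regime of small Gaussian overlap as an open question.

Section 2 fixes the notation and Section 3 states the results. Section 4 gives three lemmas on rotations. The argument then has a local step (Section 5), a step that joins two Gaussian layers (Section 6), and a global step (Section 7). Section 8 comments on the conditions.

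## 2. Notation and preliminary facts

We write $\|P-Q\|$ for the $L_1$-norm and $\rho(P,Q)=\int\sqrt{dP\,dQ}$ for the affinity. For probability measures,
$$2(1-\rho)\le\|P-Q\|\le\sqrt{8(1-\rho)}.$$
Gaussian laws on $\mathbb R^k$ are taken nondegenerate. The uniform probability on the circle is $\lambda$, and $F^m$ is the product of $m$ copies of $F$.

An $m\times m$ matrix acts on $m$-tuples of vectors by forming linear combinations. Let $K_m$ be the group of rotations of $\mathbb R^m$ that fix $(1,\dots,1)$. Its elements preserve Lebesgue measure, preserve $G^m$ for every Gaussian $G$, and commute with affine maps applied to each entry. The group $K_3$ is a circle. With indices modulo 3 and $\bar\theta$ the mean of the entries, it consists of the maps
$$(R_\varphi\theta)_i=\bar\theta+(\theta_i-\bar\theta)\cos\varphi+\frac{\theta_{i+1}-\theta_{i-1}}{\sqrt3}\,\sin\varphi .$$

Let $F$ have a density $f$ proportional to $e^{\ell}$, where $\ell$ may take the value $-\infty$. For $\theta=(\theta_1,\theta_2,\theta_3)$ drawn from $F^3$, put
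$$\Delta(\varphi)=\sum_{i=1}^3\big[\ell((R_\varphi\theta)_i)-\ell(\theta_i)\big],\qquad J=\int e^{\Delta(\varphi)}\lambda(d\varphi).$$
Then $e^{\Delta(\varphi)}$ is the likelihood ratio of $R_{-\varphi}F^3$ to $F^3$, and $J$ is that of the average $\int R_\varphi F^3\lambda(d\varphi)$ to $F^3$. In particular
$$Ee^{\Delta(\varphi)}\le1,\qquad Ee^{\Delta(\varphi)/2}=\rho(F^3,R_\varphi F^3).\tag{1}$$

The proofs use a second circle, contained in $K_4$. Write a quadruple as $(a+u,\ a-u,\ a'+v,\ a'-v)$. The map $T_\varphi$ keeps $a$ and $a'$ and replaces $(u,v)$ by
$$(u\cos\varphi+v\sin\varphi,\ -u\sin\varphi+v\cos\varphi).$$

In asymptotic arguments everything may depend on $n$, including the dimension, and the index is often dropped. The constants $b,c,C,K$ do not depend on $n$, and inequalities are asserted for $n$ large. We write $P_n\lhd Q_n$ for contiguity: $Q_n(A_n)\to0$ implies $P_n(A_n)\to0$. Equivalently, $dP_n/dQ_n=O_P(1)$ under $P_n$. We use the following facts.

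(A1) Contiguity is preserved by products, and by applying the same map or randomization to both sides. If some sequence is contiguous to both $P_n$ and $Q_n$, then $\liminf\rho(P_n,Q_n)>0$.

(A2) Let $\xi_n$ and $\omega_n$ be jointly distributed. Then $\xi_n=O_P(1)$ if and only if, for each $\eta>0$, there are sets $B_n$ with $P(\omega_n\in B_n)\ge1-\eta$ such that $\xi_n=O_P(1)$ conditionally on $\omega_n=w_n$, for every choice of points $w_n\in B_n$.

For the direct part, take $b_j,n_j$ with $P(|\xi_n|>b_j)\le\eta4^{-j}$ for $n\ge n_j$. Let $B_n$ be the set where the conditional probability of $\{|\xi_n|>b_j\}$ is at most $2^{-j}$ for all $j\ge1$ with $n_j\le n$. For the converse, tightness for every choice of points is tightness uniformly on $B_n$.

(A3) Let $P_n\lhd Q_n$ be laws of a pair $(\omega,\zeta)$. The likelihood ratio of the conditional laws of $\zeta$ given $\omega$ is $O_P(1)$ under $P_n$, being the joint ratio divided by the marginal one. Hence contiguity also holds for the laws of $(\omega,\zeta,\zeta')$, where $\zeta'$ is a second, conditionally independent draw given $\omega$.

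## 3. Necessary and sufficient conditions

**Theorem 1.** *For each $\epsilon>0$ there is a number $b<\infty$, depending on $\epsilon$ only, with the following property. For every $k$ and every probability density $f$ on $\mathbb R^k$ there are at most $b$ Gaussian densities $g_j$ such that the sets $A_j=\{f\le bg_j\}$ satisfy*
$$F^3\Big(\{J\ge\epsilon\}\setminus\bigcup_jA_j^3\Big)\le\epsilon .$$
*Conversely, for any Gaussian density $g$ and any $b,\eta>0$, the set $A=\{f\le bg\}$ satisfies*
$$F^3\big(A^3\cap\{J<\eta\}\big)\le\eta b^3 .$$

Now let the data $x$ have a law $P_n$. Let the posterior $F_{x,n}$ have a jointly measurable Lebesgue density on $\mathbb R^{k_n}$, so that $\ell$ is the log likelihood plus the log prior density. The law $P_n$ is arbitrary. It may be the Bayesian marginal, the law under one parameter value, or a law outside the model.

Given $x$, take three independent draws from $F_{x,n}$ and an independent uniform angle $\varphi$. Call the resulting variables $\Delta_n=\Delta(\varphi)$ and $J_n$. Contiguity of two kernels $F_{x,n}$ and $G_{x,n}$ will mean contiguity of the joint laws $P_n(dx)F_{x,n}(d\theta)$ and $P_n(dx)G_{x,n}(d\theta)$.

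**Theorem 2.** *In this situation, for any sequence of dimensions $k_n$:*

(i) *$\sup_G\rho(F_{x,n},G)\to0$ in probability, the supremum being over Gaussian laws, if and only if $\Delta_n\to-\infty$ in probability.*

(ii) *There are Gaussian kernels with $F_{x,n}\lhd G_{x,n}$ if and only if $1/J_n=O_P(1)$.*

(iii) *There are Gaussian kernels mutually contiguous with $F_{x,n}$ if and only if $\Delta_n=O_P(1)$.*

(iv) *There are Gaussian kernels with $\int\|F_{x,n}-G_{x,n}\|P_n(dx)\to0$ if and only if $\Delta_n\to0$ in probability.*

Plessner (1929) showed that a measure on the line is absolutely continuous if and only if its translates move continuously in norm. The next result is a counterpart in infinite dimension. No density is assumed in it, and Gaussian measures may be degenerate.

**Theorem 3.** *Let $F$ be a Borel probability measure on a separable Banach space.*

(i) *$F$ is singular to every Gaussian measure if and only if $R_\varphi F^3$ is singular to $F^3$ for almost every $\varphi$.*

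(ii) *$F$ is absolutely continuous with respect to some Gaussian measure if and only if $\|R_\varphi F^3-F^3\|\to0$ as $\varphi\to0$.*

(iii) *$F$ is equivalent to some Gaussian measure if and only if $R_\varphi F^3$ is equivalent to $F^3$ for every $\varphi$.*

In each case the difficulty is to produce the Gaussian law. There are no moments to match, and $F$ need not be close to it. We add Gaussian noise to $F$ and remove it in a bounded number of layers, each so thin that many of its conditional laws are nearly Gaussian. We then show that the layers fit together linearly. Conditioning on a noisy observation is the device underlying the localization method of Eldan (2013).

## 4. Recurrent sequences

Let a circle act measurably, by maps $U_\varphi$, on spaces that may depend on $n$. Call a sequence of probability measures $M_n$ *recurrent* for this action if it is contiguous to some sequence of invariant probability measures.

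**Lemma 1.** *Let $M$ be recurrent, and let $\bar M=\int U_\varphi M\,\lambda(d\varphi)$. Then*

(a) *$M\lhd\bar M$;*

(b) *there is a random pair $(\varphi,\zeta)$, with $\zeta$ of law $M$, such that the laws of $(\varphi,\zeta)$ and of $(\varphi,U_\varphi\zeta)$ are both contiguous to $\lambda\otimes M$;*

(c) *$\liminf\int\rho(M,U_\varphi M)\lambda(d\varphi)>0$.*

*Proof.* Let $M\lhd Q$ with $Q$ invariant. The part of $M$ singular to $Q$ has vanishing mass and can be ignored. Put $w=dM/dQ$ and let $\bar w$ be its average over the circle, so that $\bar M=\bar wQ$. The set $\{\bar w\le\eta\}$ is invariant, hence
$$M(\bar w\le\eta)=\bar M(\bar w\le\eta)\le\eta.\tag{2}$$
Since $w=O_P(1)$ under $M$, so is $w/\bar w$. This is (a).

Give $(\varphi,\zeta)$ the density $w(\zeta)w(U_\varphi\zeta)/\bar w(\zeta)$ with respect to $\lambda\otimes Q$. Then $\zeta$ has law $M$, and $(-\varphi,U_\varphi\zeta)$ has the same law as $(\varphi,\zeta)$. The density with respect to $\lambda\otimes M$ is $(w/\bar w)(U_\varphi\zeta)$, which is $O_P(1)$. This gives (b).

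The law of $(\varphi,\zeta)$ is thus contiguous to both $\lambda(d\varphi)M$ and $\lambda(d\varphi)U_{-\varphi}M$. Now (c) follows from (A1). ∎

**Lemma 2.** *Let $m\ge4$ be fixed, and let $R^{(i)}$ be the circle $R_\varphi$ acting on the entries $i,m-1,m$ of an $m$-tuple. The circles $R^{(1)},\dots,R^{(m-2)}$ generate $K_m$. A sequence that is recurrent for each of them is contiguous to a $K_m$-invariant sequence.*

*Proof.* Put $w=e_{m-1}-e_m$. The generator of $R^{(i)}$ has the form $w\wedge u_i$, where the $u_i$ are a basis of the orthogonal complement of $w$ and $(1,\dots,1)$. The bracket of $w\wedge u_i$ and $w\wedge u_j$ is a nonzero multiple of $u_i\wedge u_j$. So these elements generate the Lie algebra of $K_m$.

Consider all maps
$$(\varphi_1,\dots,\varphi_p)\mapsto R^{(i_1)}_{\varphi_1}\cdots R^{(i_p)}_{\varphi_p},$$
and choose a map and a point where the rank is as large as possible. Near that point the image is a submanifold. The right invariant fields of the generators are tangent to it, since otherwise one more factor would raise the rank. Their brackets are then tangent too, so the rank is full. The group generated by the circles is therefore open, and equals $K_m$.

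By analyticity the rank is full almost everywhere. With independent uniform angles, the product thus has a law $\tau$ that is absolutely continuous with respect to Haar measure.

Let $\Pi_i$ denote averaging over $R^{(i)}$. By Lemma 1(a) and (A1),
$$M\lhd\Pi_{i_1}M\lhd\Pi_{i_1}\Pi_{i_2}M\lhd\dots\lhd\int gM\,\tau(dg).$$
Since $\tau$ does not depend on $n$, the last sequence is contiguous to the Haar average of $M$. ∎

We say that laws $F_n$ on $\mathbb R^{k_n}$ satisfy condition (R) when

(R) the sequence $F_n^3$ is recurrent for $R_\varphi$.

Gaussian sequences satisfy (R). The condition passes to products, to affine images, and to any sequence contiguous to $F_n$. By Lemma 2 it implies that $F_n^4$ is recurrent for $T_\varphi$. For laws with densities, Lemma 1(a) shows that it is equivalent to $1/J=O_P(1)$.

**Lemma 3.** *Let $F$ have a density, let $G$ be Gaussian, and put $r=dF/dG$.*

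(a) *Let $M\le CF^3$ be recurrent for $R_\varphi$ and carried by the set $\{r(\theta_2)\le b,\ r(\theta_3)\le b\}$. Then $r(\theta_1)=O_P(1)$ under $M$.*

(b) *If $F$ satisfies (R) and $\liminf\rho(F,G)>0$, then $F\lhd G$.*

*Proof.* If (a) fails, there are $b_n\to\infty$ with $M(r(\theta_1)>b_n)\ge c$ along a subsequence. Let $M'$ be $M$ conditioned on this event. It is recurrent. Its density with respect to $G^3$ is at most $C'h^2(\theta_1)$, where $h^2=r1_{\{r>b_n\}}$.

Under $G^3$, the vectors $\theta_1$ and $(R_\varphi\theta)_1$ have law $G$ and correlation $(1+2\cos\varphi)/3$. Nelson's inequality (1973) says that $Eh(X)h(X')\le\|h\|_{1+|\alpha|}^2$ for such a pair with correlation $\alpha$. For $\varphi\ne0$ the exponent $p=1+|\alpha|$ is less than 2. Since $\|h\|_2\le1$ and $G(r>b_n)\le1/b_n$, Hölder's inequality gives
$$\rho(M',R_\varphi M')\le C'\|h\|_p^2\le C'b_n^{\,1-2/p}\to0 .$$
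This contradicts Lemma 1(c).

For (b), put $A=\{r\le b\}$. Schwarz's inequality gives
$$\rho(F,G)\le F(A)^{1/2}+b^{-1/2}.\tag{3}$$
So $F(A)\ge c$ for a suitable $b$. Apply (a) to $M=F\otimes F(\cdot|A)\otimes F(\cdot|A)$. ∎

## 5. The local step

The first result is a stability theorem of the kind discussed in the introduction. We give a short proof of the form that we need. It uses the Kac–Bernstein theorem: if $\theta,\theta'$ are independent with the same law, and $\theta+\theta'$ is independent of $\theta-\theta'$, then that law is Gaussian, possibly degenerate.

**Proposition 1.** *Let $\theta,\theta'$ be independent, with a law $F$ that has a density on $\mathbb R^k$. If the law of $(\theta+\theta',\theta-\theta')$ is within $\beta$ in norm of a product probability measure, then $\|F-G\|\le9\sqrt\beta$ for some Gaussian $G$.*

*Proof.* We may assume $\beta\le1/20$. For a real unit vector $\psi$ of $L_2(\mathbb R^k)$, define the kernel
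$$\kappa(a,u)=\psi\Big(\frac{a+u}{\sqrt2}\Big)\psi\Big(\frac{a-u}{\sqrt2}\Big).$$
Let $s_i$ be the eigenvalues of $\kappa\kappa^*$. Their sum is 1.

Let $\Psi=\psi^{\otimes4}$, and let $\Phi$ be $\Psi$ composed with the reflection of the four entries through their mean. In normalized sums and differences of the pairs $(1,2)$ and $(3,4)$,
$$\Psi=\kappa(a,u)\kappa(a',v),\qquad\Phi=\kappa(a',u)\kappa(a,v).$$
Hence $q(\psi):=\langle\Psi,\Phi\rangle=\sum s_i^2$. Integrating $\Phi$ against $\psi\otimes\psi$ in the last two entries gives the kernel $\kappa\kappa^*\kappa$, of squared norm $\sum s_i^3$.

Split each of the four factors into $\mathbb R\psi$ and its orthogonal complement. Let $p_j$ be the squared norm of the part of $\Phi$ with exactly $j$ factors in the complement. Then $p_0=q^2$. Since $\Phi$ is symmetric in its four entries,
$$q^2+\frac{p_1}2+\frac{p_2}6=\sum s_i^3\ge\frac{3q-1}2 .$$
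The inequality holds because $1-3\sum s_i^2+2\sum s_i^3=6\sum_{i<j<l}s_is_js_l$. Using $p_2\le1-q^2-p_1$ we obtain
$$p_1\ge\tfrac12(1-q)(5q-4).$$

For $\xi\perp\psi$, the derivative of $q$ in the direction $\xi$ is $8\langle\Phi,\xi\otimes\psi^{\otimes3}\rangle$. The gradient of $q$ on the unit sphere therefore has norm $4\sqrt{p_1}$. When $q\ge9/10$ this is at least $2\sqrt{1-q}$.

Start the ascending gradient flow of the polynomial $q$ at $\psi=\sqrt f$. By hypothesis $\sqrt{\max s_i}\ge1-\beta/2$, so that $q\ge1-2\beta\ge9/10$ initially. Along the flow
$$\frac d{dt}\sqrt{1-q}\le-|\nabla q| .$$
The path has length at most $\sqrt{2\beta}$, and converges to a vector $\psi_\infty$ with $q=1$. The kernel of $\psi_\infty$ has rank one. By the Kac–Bernstein theorem $\psi_\infty^2$ is a Gaussian density. Its $L_1$-distance to $f$ is at most $2\sqrt{2\beta}$. ∎

The next lemma turns a set of angles of positive measure into the hypothesis of Proposition 1.

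**Lemma 4.** *Let $\nu=\nu_1\otimes\dots\otimes\nu_4$, where the $\nu_i$ have densities. Suppose that $T_\varphi\nu$ is within $\epsilon$ of a product of four probability measures, for all $\varphi$ in a set of $\lambda$-measure at least $c$. Let $\sigma$ and $d$ be the sum and difference of two independent draws from $\nu$. Then*
$$\|\mathcal L(\sigma_1,d_1)-\mathcal L(\sigma_1)\otimes\mathcal L(d_3)\|\le8\lceil1/c\rceil\epsilon .$$

*Proof.* For an orthogonal $4\times4$ matrix $g$, put $e(g)=\|\mathcal L(\sigma,gd)-\mathcal L(\sigma,d)\|$. This function is continuous and satisfies $e(gh)\le e(g)+e(h)$.

If $D$ is a diagonal matrix of signs, then $e(D)=0$, because changing the sign of $d_i$ exchanges the $i$-th entries of the two draws. The same argument, applied to the approximating product, gives $e(T_{-\varphi}DT_\varphi)\le4\epsilon$ for $\varphi$ in the given set.

For $D=\operatorname{diag}(1,1,-1,-1)$ one has $DT_{-\varphi}DT_\varphi=T_{2\varphi}$. So the compact set $\{\varphi:e(T_\varphi)\le4\epsilon\}$ has measure at least $c$. Nonempty compact subsets of the circle satisfy $\lambda(A+B)\ge\min(1,\lambda(A)+\lambda(B))$; see Kneser (1956). Every angle is therefore a sum of $\lceil1/c\rceil$ elements of this set, and $e(T_{\pi/2})\le4\lceil1/c\rceil\epsilon$.

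Finally take $D'=\operatorname{diag}(1,-1,1,-1)$ and $g=T_{\pi/2}D'T_{\pi/2}D'$. Then $(gd)_1=d_3$, which is independent of $\sigma_1$. ∎

## 6. Joining two Gaussian layers

Suppose that the law of $y$ is contiguous to a Gaussian law, and that given $y$ a second vector is roughly Gaussian with mean $m(y)$. To make the pair jointly Gaussian we must show that $m$ is affine up to a bounded error.

Call a sequence of pairs of random vectors $(Y,V)$ *nearly recurrent* if four independent copies $(Y_i,V_i)$ can be coupled with vectors $e_i=O_P(1)$ in such a way that the law of $(Y_i,V_i+e_i)_{i\le4}$ is recurrent for $T_\varphi$. Say that $V$ is *determined by* $Y$ if $V-m(Y)=O_P(1)$ for some measurable functions $m=m_n$. Sizes of vectors are measured by the Euclidean norm.

**Lemma 5.** *Let $(Y,V)$ be nearly recurrent. If $P(|V-D(Y)|\le K)\ge c$ for some functions $D$, then $V$ is determined by $Y$.*

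*Proof.* Given $(Y_i)_{i\le4}$, take two conditionally independent versions $(V_i,e_i)_{i\le4}$ and $(V_i',e_i')_{i\le4}$. The same operation applied to an invariant law gives an invariant law. By (A3), the quadruple
$$w_i=V_i-V_i'+e_i-e_i'$$
has a recurrent law. The differences $V_i-V_i'$ are independent and identically distributed. Each has norm at most $2K$ with probability at least $c^2$.

Suppose they are not $O_P(1)$. Along a subsequence there are then $b_n\to\infty$ and a fixed $b$ such that $w$ lies, with probability bounded below, in
$$W=\{|w_1|>b_n,\ |w_2|,|w_3|,|w_4|\le b\}.$$
If $w$ and $T_\varphi w$ both lie in $W$, inspection of the second entry gives $b_n(1-\cos\varphi)/2\le3b$. Every orbit thus spends a uniformly vanishing fraction of its time in $W$. So $W$ is negligible for every invariant sequence, which contradicts recurrence.

Hence $V_1-V_1'=O_P(1)$. Represent $V_1'$ as a function of $Y_1$ and an independent uniform variable, and fix that variable by (A2). ∎

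**Lemma 6.** *Let $(Y,V)$ be nearly recurrent, with $V$ determined by $Y$. Let $(Y',V')$ be an independent copy. Then the pair $2^{-1/2}(Y-Y',V-V')$ has the same two properties.*

*Proof.* Near recurrence follows from (A1). Let $V=m(Y)+O_P(1)$, and let $M$ be the recurrent law of $(\mathbf Y,\mathbf W)=(Y_i,V_i+e_i)_{i\le4}$. Under the coupling of Lemma 1(b), both $\mathbf W-m(\mathbf Y)$ and $T_\varphi\mathbf W-m(T_\varphi\mathbf Y)$ are $O_P(1)$, where $m$ acts on each entry. So is $1/\sin\varphi$.

This coupling is contiguous to $\lambda\otimes M$. It follows that, when $\varphi,Y_1,\dots,Y_4$ are independent and $\varphi$ is uniform, the event
$$|m(T_\varphi\mathbf Y)-T_\varphi m(\mathbf Y)|\le K,\qquad|\sin\varphi|\ge1/K$$
has probability at least some $c>0$. Fix $\varphi,Y_1,Y_2$ so that its conditional probability is at least $c$.

The first entry of $T_\varphi\mathbf Y$ is now a function of $Y_3-Y_4$. The first entry of $T_\varphi m(\mathbf Y)$ is a constant plus $\frac12[m(Y_3)-m(Y_4)]\sin\varphi$. Thus, with probability bounded below, $V_3-V_4$ lies at bounded distance from a function of $Y_3-Y_4$. Apply Lemma 5. ∎

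**Lemma 7.** *Let $y$ have a law $\pi\le b\gamma$, where $\gamma$ is standard Gaussian. Suppose that $(y,m(y))$ is nearly recurrent. Then, along a subsequence, there are affine maps $L$ and a constant $K$ with $\pi(|m-L|\le K)\ge1/10$.*

*Proof.* Start from $(Y^0,V^0)=(y,m(y))$, and obtain $(Y^{j+1},V^{j+1})$ from $(Y^j,V^j)$ by the operation of Lemma 6. For each fixed $j$ we have $V^j=m_j(Y^j)+O_P(1)$. For $j\ge1$ the pair has a symmetric law.

Let $D_j$ be the relative entropy of the law of $Y^j$ with respect to $\gamma$. Let $I_j$ be the mutual information between the sum and the difference of two independent copies of $Y^j$. Rotation invariance of $\gamma^2$ gives
$$D_1\le2D_0\le2\log b,\qquad I_j=2(D_j-D_{j+1})\quad(j\ge1).$$
Choose $\delta>0$ with $9(\delta+\sqrt{2\delta})^{1/2}+\delta\le1/5$. Since $\sum_{j\ge1}I_j\le4\log b$, there is a fixed $j\ge1$ with $I_j\le\delta$ along a subsequence.

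Let $Z$ be an independent standard Gaussian vector, and let $H$ be the law of $(Y^j,\eta V^j+Z)$. The normalized sum and difference of two draws from $H$ have the form
$$(Y_\pm,\ \eta V_\pm+Z_\pm).$$
Here $Z_+,Z_-$ are standard Gaussian, independent of each other and of the rest, and $V_\pm=m_{j+1}(Y_\pm)+O_P(1)$.

Fix $\eta>0$ so small that replacing $V_\pm$ by $m_{j+1}(Y_\pm)$ changes this joint law by at most $\delta$, and replacing $V^j$ by $m_j(Y^j)$ changes $H$ by at most $\delta$. After the first replacement, the two pairs arise from $Y_+$ and $Y_-$ by independent randomizations. By Pinsker's inequality their joint law is then within $\sqrt{2\delta}$ of a product.

Proposition 1 applies to $H$ with $\beta=\delta+\sqrt{2\delta}$. So the law of $(Y^j,\eta m_j(Y^j)+Z)$ is within $1/5$ of a Gaussian law. Write the conditional laws of the latter as $N(L_1(y),\Sigma)$, with $L_1$ affine. Then
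$$E\,\|N(\eta m_j(Y^j),I)-N(L_1(Y^j),\Sigma)\|\le2/5 .$$
With probability at least $1/5$ this norm is at most $1/2$. In that case the two means are within distance 1, as one sees by testing a half space whose boundary passes through the second mean and is orthogonal to their difference.

Hence $|V^j-L_1(Y^j)/\eta|$ is bounded by a constant with probability at least $1/10$. Up to an additive constant this vector equals
$$2^{-j/2}\sum_{i\le2^j}\pm\big(m(y_i)-L_0y_i\big),$$
where $L_0$ is linear and the $y_i$ are independent with law $\pi$. Fix all but one of the $y_i$ by Fubini's theorem. ∎

Now consider laws $P$ of pairs $(y,z)$ of vectors, with densities. Let $\nu_y$ be the conditional law of $z$. We use two conditions.

(C1) The law of $y$ is contiguous to a Gaussian sequence.

(C2) There are sets $A$ with $P(y\in A)\ge c$, measurable functions $m$, and positive definite matrices $\Sigma$ not depending on $y$, such that $\|\nu_y-N(m(y),\Sigma)\|\le1$ for $y\in A$.

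**Proposition 2.** *If $P$ satisfies (R), (C1) and (C2), then along a subsequence it is contiguous to a Gaussian sequence.*

*Proof.* By affine changes of variables, take $\Sigma=I$ and let the Gaussian law in (C1) be the standard one, $\gamma$. After shrinking $A$, the law $\pi$ of $y$ given $y\in A$ satisfies $\pi\le b\gamma$.

Let $\nu_y'$ be the minimum of $\nu_y$ and $N(m(y),I)$, normalized to have mass one. It is at most twice each of them. The law $P'=\pi(dy)\nu_y'(dz)$ is at most $CP$, so it satisfies (R).

Apply Lemma 1(b) to $P'^4$ and $T_\varphi$. This gives an angle $\varphi$ and quadruples $(\mathbf y,\mathbf z)$ and $(\mathbf y',\mathbf z')=T_\varphi(\mathbf y,\mathbf z)$. Put
$$e=T_{-\varphi}m(\mathbf y')-m(\mathbf y)=[\mathbf z-m(\mathbf y)]-T_{-\varphi}[\mathbf z'-m(\mathbf y')].$$
The vector $e$ is a function of $(\varphi,\mathbf y)$, and also of $(\varphi,\mathbf y')$. Take the inner product of the right side with a unit vector in the direction of $e$. Each of the two terms obtained has a law contiguous to $N(0,1)$. Thus $e=O_P(1)$.

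Moreover $(\mathbf y,m(\mathbf y)+e)=T_{-\varphi}(\mathbf y',m(\mathbf y'))$. The law of $(\varphi,\mathbf y')$ is contiguous to $\lambda\otimes\pi^4$, under which the right side has an invariant law. So $(y,m(y))$ is nearly recurrent.

Lemma 7 gives affine maps $L$ and sets $B=\{|m-L|\le K\}$ with $\pi(B)\ge1/10$. The law $P'(\cdot\,|\,y\in B)$ is contiguous both to $P$ and to the Gaussian law $\gamma(dy)N(L(y),I)(dz)$. The affinity of these two laws is therefore bounded below, and Lemma 3(b) concludes. ∎

## 7. The global step

**Proposition 3.** *A sequence of laws $F$ with densities satisfies (R) if and only if it is contiguous to a Gaussian sequence.*

*Proof.* Contiguity to a Gaussian sequence clearly gives (R). Assume (R). It suffices to prove contiguity along a further subsequence of any given subsequence. Indeed $\sup_G\rho(F,G)$ is then bounded below, and Lemma 3(b) applies to the whole sequence.

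Put $F_t=F*N(0,tI)$ and
$$a(t)=\int\rho(F_t^4,T_\varphi F_t^4)\,\lambda(d\varphi).$$
The function $a$ is continuous on $[0,\infty)$. It is nondecreasing, since adding noise commutes with $T_\varphi$ in law. By Lemma 1(c), $a(0)\ge c>0$.

Let $\epsilon>0$ be a small number, to be chosen in terms of $c$ only. Take $t_0$ so large that $F_{t_0}$ is within $1/n$ of $N(0,t_0I)$. Choose $t_0>t_1>\dots>t_N=0$, with $N$ independent of $n$, so that $a(t_j)-a(t_{j+1})\le c\epsilon/2$. We show by induction on $j$, passing to subsequences, that $F_{t_j}$ is contiguous to a Gaussian sequence.

Write $t=t_j$ and $s=t_{j+1}$. Let $z$ have law $F_s$, and let $y=z+\sqrt{t-s}\,Z$ with $Z$ standard Gaussian and independent. The law $P$ of $(y,z)$ satisfies (R). It satisfies (C1) by the induction hypothesis. By Proposition 2, only (C2) remains to be checked.

Let $p$ be the density of $F_t^4$. For a quadruple $\mathbf y$ put
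$$\nu_{\mathbf y}=\nu_{y_1}\otimes\dots\otimes\nu_{y_4},\qquad\alpha(\varphi,\mathbf y)=\rho(T_\varphi\nu_{\mathbf y},\nu_{T_\varphi\mathbf y}).$$
The pair $(y,z)$ is an invertible linear function of $(z,Z)$. Hence $\rho(P^4,T_\varphi P^4)=\rho(F_s^4,T_\varphi F_s^4)$, and
$$\iint\sqrt{p(\mathbf y)p(T_\varphi\mathbf y)}\,(1-\alpha)\,d\mathbf y\,\lambda(d\varphi)=a(t)-a(s)\le c\epsilon/2 .$$

Without the factor $1-\alpha$ the integral is $a(t)\ge c$. The set $\{\alpha\ge1-\epsilon\}$ thus contributes at least $c/2$ to $a(t)$. By Schwarz's inequality its $\lambda\otimes F_t^4$ measure is at least $c^2/4$. So, for $\mathbf y$ in a set of $F_t^4$ measure at least $c^2/8$, the angles with $\alpha\ge1-\epsilon$ have measure at least $c^2/8$.

Fix $y_2,y_3,y_4$ so that the corresponding set $A$ of values of $y_1$ has $F_t(A)\ge c^2/8$. For $y_1\in A$, Lemma 4 applies, with the bound
$$\beta=8\lceil8/c^2\rceil\sqrt{8\epsilon}.$$
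By Proposition 1, $\nu_{y_1}$ is within $9\sqrt\beta$ of some $N(m(y_1),\Sigma(y_1))$. Also $\mathcal L(d_1)$ is within $\beta$ of $\mathcal L(d_3)$, which does not depend on $y_1$. The laws $N(0,2\Sigma(y_1))$, $y_1\in A$, are therefore within $2\beta+36\sqrt\beta$ of each other.

Let $\Sigma$ be one of these matrices $\Sigma(y_1)$. Then
$$\|\nu_y-N(m(y),\Sigma)\|\le2\beta+45\sqrt\beta\qquad(y\in A).$$
Choose $\epsilon$ to make this less than 1. Taking $m(y)$ in a countable dense set makes it measurable, and (C2) holds. ∎

To find a part of $F$ that satisfies (R), we fix two of the three draws. This resembles the random choice of a neighborhood in Gowers (1998).

**Proof of Theorem 1.** We first show that for each $\epsilon$ there is a $b$ with the following property: if $E\subset\{J\ge\epsilon\}$ and $F^3(E)\ge\epsilon$, then some Gaussian density $g$ satisfies
$$F^3\big(E\cap\{f\le bg\}^3\big)\ge1/b.\tag{4}$$
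Otherwise there is a sequence $(F,E)$ for which this fails with $b=n$. Remove from $E$ the triples for which the section of $E$ at $\theta_1$ has $F^2$ measure less than $\epsilon/2$. What remains has measure at least $\epsilon/2$. We still call it $E$.

Let $M$ be $F^5$ conditioned on the event
$$(\theta_i,\theta_4,\theta_5)\in E\quad\text{for }i=1,2,3 .$$
By Jensen's inequality this event has probability at least $F^3(E)^3$. On $E$, the measure $F^3$ is at most $1/\epsilon$ times its average over $R_\varphi$. So $M$ is recurrent for each of the three circles of Lemma 2, and is contiguous to a $K_5$-invariant sequence $Q$.

Condition on $\omega=(\theta_4,\theta_5)$. Under $M$, the first three entries have law $F(\cdot|E_\omega)^3$, where $E_\omega$ is the section of $E$. Under $Q$, their conditional law can be taken invariant under $R_\varphi$. Also $M(F(E_\omega)\le c)\le c^3/F^3(E)^3$.

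By (A3) and (A2), we can choose points $\omega$ such that $F(E_\omega)\ge c$ and $F(\cdot|E_\omega)$ satisfies (R). Proposition 3 gives Gaussian laws $G$ with $F(\cdot|E_\omega)\lhd G$.

Put $r=dF/dG$. For some fixed $b'$ we have $F(E_\omega\cap\{r\le b'\})\ge c/2$. Because of the initial removal, the set $E'=E\cap\{r(\theta_1)\le b'\}$ has measure at least $c\epsilon/4$.

Form $M'$ from $E'$ as $M$ was formed from $E$. It too is contiguous to a $K_5$-invariant sequence. Lemma 3(a) applies to the laws of $(\theta_4,\theta_1,\theta_2)$ and $(\theta_5,\theta_1,\theta_2)$ under $M'$. Hence $r(\theta_4)$ and $r(\theta_5)$ are $O_P(1)$ under $M'$. Since $M'\le CF^5$, inequality (4) holds with a fixed $b$. This is a contradiction.

Now start from $E=\{J\ge\epsilon\}$ and remove the cubes given by (4), as long as the remaining measure exceeds $\epsilon$. The process stops within $b$ steps. This proves the first assertion.

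For the converse, let $w\le b^3$ be the density, with respect to $G^3$, of $F^3$ restricted to $A^3$. On $A^3$ one has $J\ge\bar w/b^3$. As in (2), the integral of $w$ over $\{\bar w<\eta b^3\}$ is at most $\eta b^3$. ∎

**Proof of Theorem 2.** Suppose first that the posteriors are not random.

(i) Since $F(f\le bg)\le\sqrt b\,\rho(F,G)$, Theorem 1 shows that $\sup_G\rho(F,G)\to0$ implies $J\to0$ in probability. Markov's inequality then gives $\Delta\to-\infty$.

Conversely, suppose $\rho(F,G)\ge c$ along a subsequence. By (3) there are laws $F'\le CF$ with $F'\lhd G$. By Lemma 1(c) and (1), $Ee^{\Delta/2}$ is bounded below. As $Ee^\Delta\le1$, the variable $\Delta$ does not tend to $-\infty$.

(ii) This is Proposition 3.

(iv) Put $e(\varphi)=\|R_\varphi F^3-F^3\|$. Then $\Delta\to0$ in probability if and only if $\int e\,d\lambda\to0$. Necessity follows from $e\le6\|F-G\|$.

Since $e$ is subadditive, $\sup e\le2\int e\,d\lambda$. By Lemma 2, $T_{\pi/2}$ is a product of a fixed number of rotations of triples. So $\|T_{\pi/2}F^4-F^4\|\le C\int e\,d\lambda$. The map $T_{\pi/2}$ replaces $(a,u)$ by the independent pair $(a,v)$. Proposition 1 gives
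$$\inf_G\|F-G\|\le9\Big(C\int e\,d\lambda\Big)^{1/2}.\tag{5}$$

(iii) The condition $\Delta=O_P(1)$ says that $\lambda(d\varphi)F^3\lhd\lambda(d\varphi)R_{-\varphi}F^3$. This holds if $F$ and $G$ are mutually contiguous.

Conversely, assume it. Since $J\ge e^{-K}\lambda\{\varphi:\Delta(\varphi)\ge-K\}$, we have $1/J=O_P(1)$. So $F\lhd G$ for some Gaussian $G$. We show that $G\lhd F$ for any such $G$.

Pass to a subsequence along which the law of $r=dF/dG$ under $G$ converges. Let $p>0$ be the mass that the limit gives to $(0,\infty)$. We must show that $p=1$. Take $c_n\to0$ so slowly that $A=\{r>c_n\}$ has $G(A)\to p$. Then $F(A^c)\to0$, and $G_A=G(\cdot|A)$ is mutually contiguous with $F$.

By the assumption, the event $R_\varphi\theta\notin A^3$ is negligible for $\lambda\otimes F^3$, and hence for $\lambda\otimes G_A^3$. Since $G^3$ is invariant, this says that $\int\|R_\varphi G_A^3-G_A^3\|\,d\lambda\to0$. By (5), $\|G_A-G'\|\to0$ for some Gaussian $G'$. Then $\rho(G,G')\to\sqrt p$, and Lemma 3(b) gives $G\lhd G'$. As $G'(A^c)\to0$, we get $p=1$.

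Now let $x$ be random. The inequalities used for (iv) hold for each $x$ and can be integrated. For (i), the numbers $\sup_G\rho(F,G)$ and $E\min(1,e^\Delta)$ tend to zero together along every nonrandom sequence, hence also in probability.

For (ii) and (iii), choose $G_{x,n}$ with affinity at least half the supremum. By Lemma 3(b), this choice works along every sequence of points $x_n$ for which the nonrandom criterion holds. Both equivalences then follow from (A2). All the Gaussian laws can be chosen measurably from a countable dense family. ∎

**Proof of Theorem 3.** If $G$ is Gaussian, the circle acts continuously on $L_1(G^3)$. This gives the necessity in (ii), and the necessity in (iii) is clear. It also shows that, if a nonzero part of $F$ is dominated by a Gaussian measure, then $\rho(F^3,R_\varphi F^3)>0$ for small $\varphi$.

For the other implications, use a separating sequence of continuous linear functionals to embed the space as a Borel linear subspace $\mathcal V$ of $\mathbb R^{\mathbb N}$. Let $F_n$ be the law of the first $n$ coordinates with independent $N(0,I/n)$ noise added. Completed by zeros, $F_n$ converges weakly to $F$. The same randomization carries $R_\varphi F^3$ to $R_\varphi F_n^3$. There are three cases.

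- If $\int\rho(F^3,R_\varphi F^3)\,d\lambda>0$, then $Ee^{\Delta_n/2}$ is bounded below. Theorem 2(i) gives Gaussian laws with $\rho(F_n,G_n)\ge c$.
- If $R_\varphi F^3$ is continuous in norm at zero, then $P(\Delta_n(\varphi)<-1)$ is small for small $\varphi$, uniformly in $n$. Hence $1/J_n=O_P(1)$, and $F_n\lhd G_n$.
- If all the $R_\varphi F^3$ are equivalent to $F^3$, then $\Delta_n=O_P(1)$ by (A1), and $F_n$ and $G_n$ are mutually contiguous.

In each case the affinities are bounded below. So each coordinate of $G_n$ gives mass bounded below to a fixed interval, and has bounded mean and variance. A subsequence of $G_n$ converges weakly to a Gaussian law $G$ on $\mathbb R^{\mathbb N}$.

Under weak convergence, $\rho(P,Q)$ is upper semicontinuous and $\|(P-bQ)^+\|$ is lower semicontinuous. The three cases thus give, respectively, $\rho(F,G)>0$, $F\ll G$, and equivalence of $F$ and $G$.

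In particular $G(\mathcal V)>0$. A Gaussian measure gives mass zero or one to a measurable linear subspace (Bogachev, 1998, Section 2.5), so $G(\mathcal V)=1$. The sum and difference of two draws from $G$ are independent. By the Kac–Bernstein theorem, every continuous linear functional on $\mathcal V$ is normal under $G$. ∎

## 8. Comments on the conditions

Shifts cannot replace rotations. Let $F$ be the product of $k$ logistic laws. Its relative entropy with respect to its shift by $s$ is at most $C|s|^2$, whatever $k$ is. So small shifts are negligible and bounded shifts give contiguous laws. But $\rho(F^3,R_\varphi F^3)$ is the $k$-th power of the affinity for one coordinate. That affinity equals one only on a closed subgroup of angles, which by (5) is not the whole circle. By Theorem 2(i), $F$ becomes singular to all Gaussian laws as $k\to\infty$. Non-Gaussian measures quasi-invariant under many shifts go back to Feldman (1961).

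Countably many angles do not suffice in (iii). Let $F_0$ give positive mass to every point of the countable field generated by $\sqrt3$ and the sines and cosines of the given angles. Put $F_n=F_0*N(0,1/n)$. Then $\Delta_n(\varphi)=O_P(1)$ at each of these angles. Yet $F_n$ is not contiguous to Gaussian laws. If it were, the limit argument of Section 7 would make $F_0$ absolutely continuous with respect to a Gaussian measure.

Several Gaussian laws may be needed in Theorem 1. Let $F$ be the average of a fixed number $q$ of Gaussian laws that become mutually singular, as when a model is identified only up to a permutation of labels. By Lemma 3(b), no Gaussian sequence keeps a positive affinity with two of them. So $J$ stays away from zero when the three draws come from the same component, an event of probability $q^{-2}$, and otherwise tends to zero.

The move $\theta\mapsto R_\varphi\theta$ is a Metropolis proposal for three copies of the posterior, with acceptance probability $\min(1,e^\Delta)$. It resembles the elliptical sampler of Murray, Adams and MacKay (2010), except that no Gaussian reference law is supplied. By Theorem 2(i), its stationary acceptance rate tends to zero exactly when the posterior becomes singular to every such law.

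Two things are not done here. The proof gives no usable value of $b(\epsilon)$, and we do not know whether a power of $1/\epsilon$ would do. Also, like those of Le Cam's second theorem, our conditions bear on the whole sample. For independent observations $\Delta$ is a sum of one term for each observation and one for the prior, the last being zero when the prior is Gaussian. These terms are dependent through the posterior draws, and we have not reduced the criteria to conditions on the individual observations.
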